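# The Pre-training Loss Sets the Regret Exponent in the Censored Newsvendor Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** With unlimited data and capacity, a sequence model pre-trained to predict optimal actions becomes the decision function that minimizes the posterior expected loss. We determine how the regret of this function depends on the loss in the feature-based newsvendor problem with censored demand. We assume a bounded demand density and an optimal order that is linear in the features, with features and coefficients of bounded norm. For the loss $|a-a^*|^p$ with $p\ge1$, the worst Bayesian regret over priors and feature dimensions is $T^{\rho(p)}$ up to logarithmic factors, where
$$\rho(p)=\max\Big\{1-\frac p4,\ \frac12,\ \frac{p-1}{p+1}\Big\}.$$
The optimal exponent $1/2$ is thus attained exactly when $2\le p\le3$. The absolute loss, which the OMGPT framework uses for this task, has exponent $3/4$. Independent prediction errors $\pm\delta$, proposed in that framework as a source of exploration, lower this exponent to $2/3$ for the best $\delta$ and no further.

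## 1 Introduction

We consider a retailer who, in each period $t=1,\dots,T$, observes a context, orders a perishable product, and then observes sales. Demand above the order is never seen, so each order determines both the current cost and the data available later.

Wang, Chen, Talluri and Li (2025) propose to solve such problems by supervised pre-training. Their model, OMGPT, learns on simulated environments to predict the optimal action from the history. Its ideal limit $\mathtt{Alg}^*$ is the posterior mean of the optimal action under the squared loss, the posterior median under the absolute loss, and a posterior sample under the cross-entropy loss.

Their analysis suggests two principles. First, the loss should be a *surrogate*, that is, an upper bound on regret up to a constant. This selects the absolute loss for the newsvendor. Second, if $\mathtt{Alg}^*$ explores too little, the prediction errors of the trained model can compensate. In their pricing example, errors of size $T^{-1/4}$ give regret of order $\sqrt T$.

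We show how far these principles can go in the censored newsvendor problem. All results assume a bounded demand density and a norm-bounded linear optimal order (Assumption 3.1). The rates below are Bayesian regrets, in the worst case over priors and dimensions, up to logarithmic factors. Our contributions are the following.

- **The exact exponent of every power loss.** The loss $|a-a^*|^p$ gives regret $T^{\rho(p)}$. The lower bounds hold in the additive linear demand model of Wang et al., with an unknown noise distribution allowed. Every convex loss of the prediction error that is a surrogate for all demand distributions has exponent $3/4$.
- **The limits of exploration through prediction errors.** Every decision function within $\delta\le1$ of the posterior median has regret at least $\min\{T^{3/4},\sqrt T/\delta\}$. With independent errors $\pm\delta$, the exact rate is $\delta^2T+\min\{T^{3/4},\sqrt T/\delta\}$.
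- **Changing the loss removes the problem.** Under the squared loss, regret is at most $\sqrt T$ for every prior and dimension, without any perturbation.

Section 2 discusses earlier work and Section 3 defines the model. Section 4 states and interprets the results, and Section 5 concludes. The proofs are in Appendix A.

## 2 Literature Review

### 2.1 Newsvendor Problems with Censored Demand

A stockout indicator gives an unbiased gradient of the newsvendor cost. Huh and Rusmevichientong (2009) use this to obtain $O(\sqrt T)$ regret, and Ding, Huh and Rong (2024) extend the approach to features. The rate $\sqrt T$ is therefore known to be attainable. Our question is whether pre-training attains it.

On the Bayesian side, Chen et al. (2025) analyze Thompson sampling for parametric demand. Mukherjee et al. (2026) prove $\tilde O(\sqrt T)$ Bayesian regret for Thompson sampling in the repeated newsvendor problem with bounded demand, through one-dimensional bandit convex optimization, and study in-context versions of it. These guarantees concern sampling rules. The rules produced by regression losses are deterministic.

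### 2.2 Pre-trained Decision Models

Lee et al. (2023) connect pre-training on optimal actions with posterior sampling. The closest works to ours are Wang et al. (2025) and its predecessor, Wang et al. (2024). Following Harrison, Keskin and Zeevi (2012), they show that the squared loss can cause linear regret in pricing and linear bandits. Wang et al. (2025, Theorem 5.9) also bound regret for log-concave likelihoods in terms of the information that the actions collect. That bound is linear in the parameter dimension. It comes with no lower bound for the absolute loss or for the newsvendor, and we know of none elsewhere.

### 2.3 Proof Techniques

Our upper bounds build on the information-theoretic method of Russo and Van Roy (2016). Bounding regret by the movement of a posterior martingale appears in Bubeck and Sellke (2020). Measuring information about a coarsened parameter appears in Dong and Van Roy (2018), and chaining mutual information over scales in Asadi, Abbe and Verdú (2018). One of our lower bounds uses moment-matched priors, as in Lepski, Nemirovski and Spokoiny (1999) and Wu and Yang (2019). The new ingredients are a one-sided information inequality for stockout feedback (Lemma A.2) and the two hard families of environments.

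## 3 Problem Setup

### 3.1 The Censored Newsvendor

At time $t$, the decision maker observes $X_t$, orders $a_t=f(H_t)\in\mathbb R$, and observes only $O_t=\min\{D_t,a_t\}$. Here $H_t=(X_1,a_1,O_1,\dots,X_t)$, and the decision function $f$ may be randomized. The cost is $(1-q)(a_t-D_t)^++q(D_t-a_t)^+$ for a fixed $q\in(0,1)$.

**Environment dynamics.** An environment $\gamma$ is drawn from a prior $\mathcal P$. Given $\gamma$, the pairs $(X_t,D_t)$ are i.i.d., $X_t$ lies in the Euclidean unit ball of $\mathbb R^d$, and $D_t$ is integrable. Write $F_\gamma(\cdot\mid x)$ for the conditional distribution function of demand, and $F_t=F_\gamma(\cdot\mid X_t)$.

**Assumption 3.1.** For some $B\ge1$, every environment satisfies the following.

- $F_\gamma(\cdot\mid x)$ has a density bounded by $B$.
- The environment specifies $z\in[0,1]$ and $w$ with $\|w\|_2\le1$ such that, for almost every context, $a^*(x)=z+w^\top x$ lies in $[0,1]$ and $F_\gamma(a^*(x)\mid x)=q$.

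Thus $a_t^*=a^*(X_t)$ is an optimal order. We call an environment *additive* if $D_t=w^\top X_t+\epsilon_t$ with $\epsilon_t$ independent of $X_t$. The origin of the demand axis is only a normalization; see the remark after Lemma A.3.

**Performance metric.** The Bayesian regret is
$$\mathrm{BR}(f)=\mathbb E\sum_{t=1}^T\Delta_t,\qquad \Delta_t=\int_{a_t^*}^{a_t}(F_t(y)-q)\,dy,$$
where the expectation includes $\gamma\sim\mathcal P$. A lower bound on $\mathrm{BR}$ also holds for the regret in at least one environment.

### 3.2 Pre-training Losses

For a convex $\ell:\mathbb R\to[0,\infty)$ with $\ell(0)=0$, the Bayes-optimal decision function is any measurable selection
$$\mathtt{Alg}^*(H_t)\in\arg\min_a\ \mathbb E[\ell(a-a_t^*)\mid H_t].$$
We say that $\ell$ has **order** $p\ge1$ if, for some $\Lambda\ge1$, every subgradient $\psi$ of $\ell$ at every $u$ with $0<|u|\le1$ satisfies
$$\Lambda^{-1}|u|^{p-1}\le \mathrm{sign}(u)\,\psi\le\Lambda|u|^{p-1}.$$
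For such a loss, $\mathtt{Alg}^*$ takes values in $[0,1]$.

**Examples.** The loss $|u|^p$ has order $p$, pinball losses have order $1$, and Huber losses have order $2$.

The losses of order $1$ are exactly those that have the surrogate property of Wang et al. (2025, Proposition 5.3) for all demand distributions. Indeed, deterministic demand forces a surrogate to satisfy $\ell(u)\ge c|u|$, which for convex $\ell$ is equivalent to order $1$. The converse follows from $\Delta_t\le|a_t-a_t^*|$.

Throughout, $T\ge3$ and Assumption 3.1 is in force. The constants $c,C>0$ and the meaning of "large $T$" depend only on $q,p,\Lambda$.

## 4 Understanding the Regret of $\mathtt{Alg}^*$ through Its Loss

### 4.1 The Regret Exponent

Define
$$\kappa(p)=\rho(p)-\frac12=\max\Big\{\frac{2-p}4,\ 0,\ \frac{p-3}{2(p+1)}\Big\}.$$

**Theorem 4.1 (Regret exponent).** *Let $\ell$ have order $p$.*

*(a) For every dimension and prior,*
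$$\mathrm{BR}(\mathtt{Alg}^*)\le C\sqrt T\,(B^2T)^{\kappa(p)}\log T .$$

*(b) For large $T$ and $1\le B\le T^{1/\max\{2,p-1\}}$, there are a dimension and a finitely supported prior on additive environments, both depending on $T$, such that*
$$\mathrm{BR}(\mathtt{Alg}^*)\ge \sqrt T\,(B^2T)^{\kappa(p)}/(\log T)^C .$$

For the absolute loss, the proof gives the lower bound $c\sqrt B\,T^{3/4}/\log^4T$. At $B=\sqrt T$, this is within a polylogarithmic factor of linear regret. The two failures have different causes.

**Why $p<2$ fails.** The prior has two regimes. In the first, the optimal order is slightly below a level $b$ for most contexts and somewhat above $b$ for a few. In the second, which is less likely, it is far above $b$. A loss of order below $2$ follows the majority and orders less than $b$. Sales censored at $b$ barely distinguish the regimes, so the model understocks throughout the horizon in the second one.

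**Why $p>3$ fails.** One unknown context has a much lower optimal order than all others. A steep loss guards against this rare label by understocking slightly everywhere. The resulting sales do not locate the exceptional context.

For the absolute loss, the dimension of a hard instance must grow with $T$. The next result gives the exact dependence.

**Proposition 4.2 (Dimension).** *Let $\ell$ have order $1$. In dimension $d\ge1$, every prior has $\mathrm{BR}(\mathtt{Alg}^*)\le C\sqrt{dT\log(BT)}$. For large $T$, $B\le\sqrt T$ and $d\le B\sqrt T/4$, some prior has $\mathrm{BR}(\mathtt{Alg}^*)\ge c\sqrt{dT}/\log^4T$.*

### 4.2 Prediction Errors as Exploration

Call $f$ **$\delta$-close** if $|f(H)-\mathtt{Alg}^*(H)|\le\delta$ for all histories. Its errors may be random, adaptive or deliberately designed. Let $f_\delta$ be the particular rule that adds an independent, uniformly signed error $\pm\delta$ to $\mathtt{Alg}^*$ in each period. This is the error model of Wang et al. (2025, Example 5.10).

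**Theorem 4.3 (Prediction errors).** *Let $\delta\in[0,1]$ and $\bar\delta=\max\{\delta,(B^2T)^{-1/4}\}$.*

*(a) Let $\ell$ have order $p<2$, let $T$ be large, and let $B\le\sqrt T$. There is a finitely supported prior on additive environments under which every $\delta$-close $f$ has*
$$\mathrm{BR}(f)\ge\sqrt T\,\bar\delta^{\,p-2}/(\log T)^C .$$

*(b) Let $\ell$ have order $1$. For every dimension and prior,*
$$\mathrm{BR}(f_\delta)\le C\big(B\delta^2T+\bar\delta^{-1}\sqrt T\log T\big).$$

*(c) For order $1$, $B=1$ and large $T$, the supremum of $\mathrm{BR}(f_\delta)$ over dimensions and priors is, up to logarithmic factors,*
$$\delta^2T+\min\{T^{3/4},\sqrt T/\delta\}.$$

By (a), no polynomially small deviation from the posterior median restores the exponent $1/2$. By (c), errors of size $T^{-1/4}$ leave the exponent at $3/4$. The best size is $T^{-1/6}$, which gives $T^{2/3}$.

These statements do not contradict Theorem 5.9 of Wang et al. (2025), whose likelihood conditions we do not impose. They show that its $\sqrt T$ consequence for pricing does not extend to our newsvendor class under the absolute loss.

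### 4.3 The Squared and Cross-Entropy Losses

**Proposition 4.4 (Squared loss).** *For $\ell(u)=u^2$, every dimension and prior satisfy $\mathrm{BR}(\mathtt{Alg}^*)\le\sqrt T$. Moreover, every decision function $f$ satisfies*
$$\mathrm{BR}(f)\le2\sqrt T+2B\sum_{t=1}^T\mathbb E\big(f(H_t)-\mathtt{Alg}^*(H_t)\big)^2 .$$

The sum is the excess squared prediction loss of $f$ on its own trajectories. This guarantee needs no exploration condition, and it improves as the prediction error decreases.

**Proposition 4.5 (Sampling, and uncensored demand).** *For every dimension and prior, posterior sampling has Bayesian regret at most $C\sqrt T\log^2T$. If demand is observed without censoring, the same bound holds for $\mathtt{Alg}^*$ under any loss of order $1$.*

Thus the absolute loss is the only one of the three standard losses with a suboptimal exponent, and its extra factor $T^{1/4}$ is caused by censoring.

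## 5 Conclusion

Under Assumption 3.1, the order of the pre-training loss determines the worst-case regret exponent. The distribution-free surrogate property selects a suboptimal order, and polynomially small prediction errors cannot repair the choice. Our upper bounds average over the prior, and our hard priors depend on the horizon. The results concern the ideal decision function and its perturbations, rather than the optimization of a particular network.

## A Proofs for Section 4

### A.1 Notation and Key Lemmas

We state six lemmas here and prove them in Section A.5.

Put $L=\log T$ and $\mathbb E_t=\mathbb E[\,\cdot\mid H_t,a_t]$. Given $H_t$, conditioning on $a_t$ does not change the posterior. Write $a_t^*=\theta^\top\phi_t$, where $\theta=\sqrt2(z,w)$ and $\phi_t=(1,X_t)/\sqrt2$. Then $\|\theta\|\le2$ and $\|\phi_t\|\le1$.

Let $u_t=a_t-a_t^*$ and $g_t=F_t(a_t)-q$. Since $F_t$ is nondecreasing and $B$-Lipschitz,
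$$|g_t|\le B|u_t|,\qquad g_t^2/(2B)\le\Delta_t\le g_tu_t .$$
Set $R_t=\mathbb E_t\Delta_t$, $G_t=|\mathbb E_tg_t|$ and $\chi_t=\mathrm{Cov}_t(g_t,u_t)$. It follows that
$$R_t\le\chi_t+(\mathbb E_tg_t)(\mathbb E_tu_t),\qquad G_t^2\le2BR_t. \tag{1}$$

Choose a sign $\sigma_t$, as a function of $(H_t,a_t)$, with $\sigma_t\mathbb E_tg_t=-G_t$. Writing $x^-=\max\{-x,0\}$, define
$$V_t=\sigma_tu_t,\quad U_t=\mathbb E_tV_t^-,\quad W_t=\Big(V_t+\frac{G_t}{2B}\Big)^+,\quad Q_t=G_t^2\,\mathbb E_tW_t^2 .$$
We have $\sigma_tg_t\ge-BV_t^-$. Consequently,
$$(\mathbb E_tg_t)(\mathbb E_tu_t)\le G_tU_t,\qquad G_t\le BU_t, \tag{2}$$
$$\sigma_t(g_t-\mathbb E_tg_t)\ge G_t/2\quad\text{on }\{W_t>0\}. \tag{3}$$

**Lemma A.1 (Covariance).** *Every decision function satisfies $\sum_t\mathbb E|\chi_t|\le\sqrt T$.*

**Lemma A.2 (One-sided information).** *For every decision function and every $y>0$,*
$$\sum_t\mathbb E\big[G_t^2\mathbf 1\{W_t\ge y\}\big]\le14+\min\Big\{\frac{32L}{y^2},\ (d+1)\log\Big(1+\frac{32L}{y^2}\Big)\Big\}.$$
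*If all orders lie in $[-1,2]$, then $\sum_t\mathbb EQ_t\le CL^2$.*

In the next two lemmas, contexts are uniform on the basis vectors $e_1,\dots,e_d$. For a level $b$, let $\mathcal G$ be generated by $(X_t,\min\{D_t,b\})_{t\le T}$. Let $\ell'_-$ be the left derivative of $\ell$.

**Lemma A.3 (Orders stay below $b$).** *Let $b'\in[0,1]$, $b'+\delta\le b$ and $\mu\in(0,1]$. Suppose that, on an event $\mathcal E\in\mathcal G$,*
$$\mathbb E[\ell'_-(b'-a^*(e_i))\mid\mathcal G]\ge\mu\quad\text{for all }i.$$
*Then any $\delta$-close $f$ keeps all $T$ orders at most $b$, except with probability at most $2\Lambda\,\mathbb P(\mathcal E^c)/\mu$.*

*Remark.* The proof uses only that observations at orders up to $b$ are determined by $\mathcal G$. The lower bounds of Section A.3 therefore remain valid when demand is projected onto $[-2,3]$, which changes the regret of no order in $[-1,2]$. After a shift, that demand is bounded and nonnegative.

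**Lemma A.4 (Flat likelihood).** *Suppose every environment satisfies*
$$F_\gamma(y\mid e_i)=(1-sv_i)F_0(y)\quad\text{for }y\le b,$$
*where $v_i=v_i(\gamma)\in[-1,1]$, the function $F_0$ is common to all environments, and $q_0=F_0(b)\in[q/2,q]$. Suppose also that $0<s\le C/L^2$, $Ts^2/d\le C/L^2$ and $d\le T^2$.*

*Then the likelihood of $\mathcal G$ is proportional to $\prod_i\Phi_i(v_i)$ for $\mathcal G$-measurable polynomials $\Phi_i$ with $\Phi_i(0)=1$. For large $T$, the event*
$$\mathcal E=\{|\log\Phi_i(v)|\le1/10\text{ for all }i\text{ and all complex }|v|\le2\}$$
*has probability at least $1-T^{-10}$.*

**Lemma A.5 (Moment matching).** *For an integer $k\ge1$ and $0<\lambda\le k^{-2}$, there are finitely supported distributions $\nu_0$ on $\{-\lambda\}\cup[0,1]$ and $\nu_1$ on $[0,1]$ with equal first $k$ moments and $\nu_0([0,1])\le2k^2\lambda$.*

**Lemma A.6 (Two-point bound).** *In any dimension, there is a prior on two additive environments with densities bounded by $1$ under which every $f$ has $\mathrm{BR}(f)\ge c\sqrt T$.*

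### A.2 Proofs of the Upper Bounds

**Proof of Theorem 4.1(a).** We drop the subscript $t$. At a minimizer, the posterior loss has nonnegative right derivative and nonpositive left derivative. Hence, for either value of $\sigma$, and with $0^0=1$,
$$\mathbb E_t\big[|V|^{p-1}\mathbf 1\{V<0\}\big]\le\Lambda^2\,\mathbb E_t\big[|V|^{p-1}\mathbf 1\{V\ge0\}\big]. \tag{4}$$
Here $|V|\le1$ and $V^+\le W$. Put $\omega=(\mathbb E_tW^2)^{1/2}$, so that $Q=G^2\omega^2$. We claim that
$$GU\le CB^{2\kappa}Q^{1/2-\kappa},\qquad\kappa=\kappa(p). \tag{5}$$

*Case $1\le p\le2$.* The left side of (4) is at least $U$. By Jensen's inequality, the right side is at most $\Lambda^2\omega^{p-1}$.

We also have $G\le CB\omega$. For $p=1$, (4) gives $\mathbb P_t(V\ge0)\ge1/(1+\Lambda^2)$, and $W\ge G/(2B)$ on this event. For $p>1$, set $y=G/(4B)$. If $\mathbb P_t(V\ge-y)\ge1/2$, then $\omega\ge y/\sqrt2$. Otherwise (4) gives $y^{p-1}/2\le\Lambda^2\omega^{p-1}$.

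Combining these bounds,
$$GU\le\Lambda^2G^{p/2}G^{1-p/2}\omega^{p-1}\le CB^{1-p/2}Q^{p/4}.$$

*Case $2\le p\le3$.* Jensen's inequality on both sides of (4) gives $U^{p-1}\le\Lambda^2\omega^{p-1}$. Hence $GU\le CQ^{1/2}$.

*Case $p\ge3$.* Now $(V^+)^{p-1}\le W^2$, so $U^{p-1}\le\Lambda^2\omega^2$. Using $G\le BU$,
$$(GU)^{p+1}\le B^{p-3}G^4U^{2p-2}\le\Lambda^4B^{p-3}Q^2 .$$

This proves (5). By (1), (2), Lemmas A.1 and A.2, and Jensen's inequality,
$$\mathrm{BR}(\mathtt{Alg}^*)\le\sqrt T+CB^{2\kappa}T^{1/2+\kappa}\Big(\sum_t\mathbb EQ_t\Big)^{1/2-\kappa}\le C\sqrt T(B^2T)^\kappa L.\qquad\square$$

**Proof of the upper bound in Proposition 4.2.** Take $y=1/(2B\sqrt T)$. Whenever $G_t\ge T^{-1/2}$, (4) gives $\mathbb P_t(W_t\ge y)\ge1/(1+\Lambda^2)$. Lemma A.2 then yields $\sum_t\mathbb EG_t^2\le Cd\log(BT)$. Since $R_t\le\chi_t+G_t$, Lemma A.1 and Cauchy–Schwarz finish the proof. $\square$

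**Proof of Theorem 4.3(b).** Fix $H_t$. Let $m=\mathtt{Alg}^*(H_t)$ and $\bar a=\mathbb E[a_t^*\mid H_t]$. Suppose $\bar a\ge m$; the other case is symmetric. Let $R^\pm$ be the conditional regrets of the orders $m\pm\delta$, and evaluate all other quantities at $m+\delta$. Then $-1\le\mathbb E_tu\le\delta$.

If $\mathbb E_tg\ge0$, the second inequality in (1) gives
$$(\mathbb E_tg)(\mathbb E_tu)\le G\delta\le R^+/2+B\delta^2 .$$
If $\mathbb E_tg<0$, this product is at most $G$, and $\sigma=1$. Applying (4) at $m$ gives $\mathbb P_t(V\ge\delta)\ge1/(1+\Lambda^2)$. Hence $Q\ge cG^2(\delta+G/(2B))^2$. In both cases,
$$R^+\le2|\chi|+2B\delta^2+C\min\{Q^{1/2}/\delta,\ (B^2Q)^{1/4}\},$$
where the first entry of the minimum is omitted if $\delta=0$.

The conditional regret has a $B$-Lipschitz derivative in the order. Therefore
$$R^-\le R^++2\delta G+2B\delta^2\le2R^++4B\delta^2 .$$
The rule $f_\delta$ uses $m+\delta$ with probability $1/2$. So the nonnegative terms evaluated at $m+\delta$ are at most twice the conditional expectations, given $H_t$, of the same terms at the realized order. Summing over $t$ and applying Lemmas A.1 and A.2 gives
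$$\mathrm{BR}(f_\delta)\le C\big(\sqrt T+B\delta^2T+L\min\{\sqrt T/\delta,\ \sqrt B\,T^{3/4}\}\big).\qquad\square$$

**Proof of Proposition 4.4.** Under the squared loss, $\mathbb E_tu_t=a_t-\mathtt{Alg}^*(H_t)$. This vanishes for $\mathtt{Alg}^*$, so (1) and Lemma A.1 give the first claim. In general, (1) gives
$$R_t\le\chi_t+\frac{G_t^2}{4B}+B(\mathbb E_tu_t)^2\le\chi_t+\frac{R_t}2+B(\mathbb E_tu_t)^2.$$
Rearrange and sum. $\square$

### A.3 Proofs of the Lower Bounds

Throughout this section, $T$ is large.

#### A.3.1 The construction for $p<2$

Assume $B\le\sqrt T$ and fix a scale $r\in[(B^2T)^{-1/4},1/100]$. Set
$$k=\lceil\log_2T\rceil+5,\quad c_0=\frac1{640\Lambda^2},\quad\lambda=\Big(\frac{c_0}{k^2}\Big)^{1/(2-p)},\quad\alpha=c_0(\lambda r)^{p-1},$$
$$s=\frac1{r\sqrt TL^2},\quad\beta=\frac sr,\quad d=\Big\lfloor\frac1{4r^2}\Big\rfloor,\quad b=\frac14,\quad q_0=\frac q{1+s\lambda/2}.$$
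Then $k^2\lambda=c_0\lambda^{p-1}\le c_0$. Also $\beta\le B$, $s\le L^{-2}$, $d\le T$ and $Ts^2/d\le8L^{-4}$.

We construct a prior under which
$$\mathrm{BR}(f)\ge c\lambda^pr^{p-2}\sqrt T/L^2\quad\text{for every }(\lambda r/8)\text{-close }f. \tag{6}$$

**Step 1: the environments.** Define two noise distribution functions by
$$F_0(y)=\min\{1,q_0e^{\beta(y-b)}\},\qquad
F_1(y)=\begin{cases}F_0(y),&y\le1/4,\\ q_0,&1/4\le y\le1/2,\\ F_0(y-1/4),&y\ge1/2.\end{cases}$$
In this section, $F_0$ and $F_1$ always denote noise laws. Both have densities bounded by $B$.

Draw a regime $j\in\{0,1\}$ with $\mathbb P(j=1)=\alpha$. Given $j$, draw $v_1,\dots,v_d$ independently from the distribution $\nu_j$ of Lemma A.5. Demand is
$$D_t=w^\top X_t+\epsilon_t,\qquad\epsilon_t\sim F_j,\qquad w_i=-\beta^{-1}\log(1-sv_i),$$
with contexts uniform on $e_1,\dots,e_d$. Since $|w_i|\le2r$, we have $\|w\|\le1$. The unique optimal order is
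$$a^*(e_i)=b+\frac j4+\frac1\beta\log\frac{1+s\lambda/2}{1-sv_i}.$$
There are three possibilities:

| Case | Range of $a^*(e_i)$ |
|---|---|
| $j=0$ and $v_i=-\lambda$ | $[b-r,\ b-\lambda r/4]$ |
| $j=0$ and $v_i\ge0$ | $[b,\ b+3r]$ |
| $j=1$ | $[1/2,\ 1/2+3r]$ |

The intercept $z$ is the value of the same formula at $v_i=0$. Hence Assumption 3.1 holds.

In both regimes, $F_\gamma(y\mid e_i)=(1-sv_i)F_0(y)$ for $y\le b$. For $j=0$ this uses $q_0(1+s\lambda)\le1$, and for $j=1$ it uses $w_i\ge0$. Thus Lemma A.4 applies.

**Step 2: the posterior on $\mathcal E$.** Given $j=0$ and $\mathcal G$, the coordinates $v_i$ are independent. The likelihood of each varies by a factor of at most $e^{1/5}$. Therefore
$$\mathbb P(j=0,\ v_i\ge0\mid\mathcal G)\le4k^2\lambda=4c_0\lambda^{p-1}. \tag{7}$$

By Cauchy's estimate on $|v|=2$, the coefficient of $v^n$ in $\Phi_i$ has modulus at most $e^{1/10}2^{-n}$. The first $k$ moments of $\nu_0$ and $\nu_1$ agree, so
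$$\Big|\int\Phi_i\,d\nu_1-\int\Phi_i\,d\nu_0\Big|\le2e^{1/10}2^{-k}.$$
Also $\int\Phi_i\,d\nu_0\ge e^{-1/10}$. The likelihood ratio of regime $1$ to regime $0$ is thus at most $(1+3\cdot2^{-k})^d\le2$, and
$$\mathbb P(j=1\mid\mathcal G)\le4\alpha. \tag{8}$$

**Step 3: the orders.** Take $b'=b-\lambda r/8$. By (7) and (8), the first row of the table has posterior probability at least $1/2$. Hence, on $\mathcal E$,
$$\begin{aligned}
\mathbb E[\ell'_-(b'-a^*(e_i))\mid\mathcal G]
&\ge\frac{(\lambda r/8)^{p-1}}{2\Lambda}-4c_0\lambda^{p-1}\Lambda(4r)^{p-1}-4\alpha\Lambda\\
&\ge(\lambda r)^{p-1}\Big(\frac1{16\Lambda}-20c_0\Lambda\Big)=\frac{(\lambda r)^{p-1}}{32\Lambda}=:\mu .
\end{aligned}$$
Both $\mu$ and $\alpha$ are at least $1/T$, since $r\ge T^{-1/2}$. By Lemma A.3, some order exceeds $b$ with probability at most $2\Lambda T^{-9}\le\alpha/2$.

**Step 4: the regret.** With probability at least $\alpha/2$, the regime is $1$ and all orders are at most $1/4$. In this regime, $F_\gamma(y\mid e_i)\le q_0$ for $y\le1/2$. Each period then has regret at least $(q-q_0)/4=q_0s\lambda/8$. Thus $\mathrm{BR}(f)\ge\alpha Tq_0s\lambda/16$, which is (6). $\square$

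#### A.3.2 The construction for $p>3$

Assume $B\le T^{1/(p-1)}$ and set
$$r=\frac{(B^2T)^{-1/(p+1)}}{L^2},\qquad d=\Big\lfloor\frac{(5r)^{-(p-1)}}{4\Lambda^2}\Big\rfloor,\qquad b=\frac12 .$$
Then $Br\le L^{-2}$, $r^{p-1}\ge T^{-2}$ and $4\le d\le T^2$.

Define a continuous nondecreasing function $h$ by
$$h(y)=B\min\{y-b-r,\ r\}\ \text{ on }[b,b+1/4],\qquad h(y+1/4)=h(y)+2Br\ \text{ on }\mathbb R .$$
Let the noise have distribution function $F_0=\min\{1,qe^h\}$. Its density is at most $B$, and its unique $q$-quantile is $b+r$.

Draw $I$ uniformly from $\{1,\dots,d\}$ and set $w=-e_I/4$. Contexts are again uniform on $e_1,\dots,e_d$. The optimal order is $b+r-1/4$ at $e_I$ and $b+r$ elsewhere, so Assumption 3.1 holds.

For $y\le b$, we have $F_0(y+1/4)=e^{2Br}F_0(y)$. Take $s=e^{2Br}-1\le4Br$ and $v_i=-\mathbf 1\{i=I\}$. Since $Ts^2/d\le CTB^2r^{p+1}\le C/L^2$, Lemma A.4 applies. On $\mathcal E$,
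$$\mathbb P(I=i\mid\mathcal G)=\frac{\Phi_i(-1)}{\sum_n\Phi_n(-1)}\ge\frac1{2d}.$$
As $1/4-r\ge1/5$, it follows that
$$\mathbb E[\ell'_-(b-a^*(e_i))\mid\mathcal G]\ge\frac{5^{-(p-1)}}{2\Lambda d}-\Lambda r^{p-1}\ge r^{p-1}.$$

By Lemma A.3 with $b'=b$ and $\delta=0$, all orders of $\mathtt{Alg}^*$ are at most $b$, except with probability at most $2\Lambda T^{-8}$. When $X_t\ne e_I$, such an order has regret at least
$$\int_0^rq(1-e^{-By})\,dy\ge qBr^2/4 .$$
Consequently,
$$\mathrm{BR}(\mathtt{Alg}^*)\ge cTBr^2=c\sqrt T(B^2T)^{\kappa(p)}/L^4. \tag{9}$$

#### A.3.3 Completing the proofs

**Theorem 4.1(b).** For $p<2$, use (6) with $r=(B^2T)^{-1/4}$, noting that $1/\lambda$ is polylogarithmic in $T$. For $2\le p\le3$, use Lemma A.6. For $p>3$, use (9).

**Lower bound in Proposition 4.2.** For $d\ge2500$, use (6) with $p=1$ and $r=1/(2\sqrt d)$. For smaller $d$, use Lemma A.6.

**Theorem 4.3(a).** Put $r=\max\{(B^2T)^{-1/4},8\delta/\lambda\}$, so that $r\le8\bar\delta/\lambda$. If $r\le1/100$, apply (6). Otherwise $\delta>\lambda/800$, so $\bar\delta^{\,p-2}$ is at most polylogarithmic and Lemma A.6 suffices.

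**Theorem 4.3(c).** Given (a) and (b), it remains to find a prior with $\mathrm{BR}(f_\delta)\ge c\delta^2T$. Take the single environment with $w=0$ and demand uniform on $[0,1]$. Then $\mathtt{Alg}^*=q$, and each order $q\pm\delta$ has regret at least $\min\{q,1-q\}\delta^2/2$. $\square$

### A.4 Proof of Proposition 4.5

Let $\bar F_t=\mathbb E[F_t\mid H_t]$. Given $H_t$, the sampled order has the law of $a_t^*$ and is independent of $\gamma$. Hence
$$\mathbb E\Delta_t=\mathbb E\int_0^{a_t^*}(\bar F_t-F_t)(y)\,dy .$$

We approximate the upper limit from below at successively finer scales. For $1\le j\le J=\lceil\log_2T\rceil$, let $Z_j=\theta+2^{-j}\xi_j/(2\sqrt L)$, where the $\xi_j$ are independent standard Gaussian vectors. Write $Z_{\le j}=(Z_1,\dots,Z_j)$. Summing the Gaussian channel bound (10) below over scales gives $I(Z_{\le j};\theta)\le11\cdot4^jL$.

Fix $t$. Put $y_0=0$, and let $y_j$ be the projection of $Z_j^\top\phi_t-2^{-j}$ onto $[y_{j-1},y_{j-1}+4\cdot2^{-j}]$. Outside an event of probability at most $2J/T^2$, we have $|(Z_j-\theta)^\top\phi_t|\le2^{-j}$ for all $j$. In that case, induction gives $a_t^*-2^{1-j}\le y_j\le a_t^*$. Always $0\le y_J\le4$. With $F_t^j=\mathbb E[F_t\mid H_t,Z_{\le j}]$, we obtain
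$$\mathbb E\Delta_t\le\frac CT+\sum_{j=1}^J\mathbb E\int_{y_{j-1}}^{y_j}(\bar F_t-F_t^j)(y)\,dy .$$

Let $S(y)=\mathbb P(a_t\ge y\mid H_t)$. Let $K_{t,j}$ be the KL divergence of the law of $(a_t,O_t)$ given $(H_t,Z_{\le j})$ from its law given $H_t$. An order of at least $y$ reveals $\mathbf 1\{D_t<y\}$, so Pinsker's inequality gives
$$K_{t,j}\ge2S(y)\big(F_t^j(y)-\bar F_t(y)\big)^2\quad\text{for every }y.$$
Since $S$ is nonincreasing, Cauchy–Schwarz bounds the $j$th expected integral by
$$4\cdot2^{-j}\Big(\mathbb EK_{t,j}+\frac1T\Big)^{1/2}\Big(\mathbb E\frac1{S(y_j)+1/T}\Big)^{1/2}.$$

We have $\mathbb P(S(a_t^*)\le x\mid H_t)\le x$, and $S(y_j)\ge S(a_t^*)$ outside the exceptional event. The last expectation is therefore at most $\log(1+T)+2J/T$. The chain rule gives $\sum_t\mathbb EK_{t,j}\le11\cdot4^jL$. Summing over $t$, each scale contributes at most $C\sqrt TL$. Summing over $j$ proves the first claim.

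This proof also applies to uncensored demand. For a loss of order $1$, (4) shows that a posterior sample falls weakly on each given side of $\mathtt{Alg}^*(H_t)$ with probability at least $1/(1+\Lambda^2)$. In every environment, regret is nondecreasing as the order moves away from $a_t^*$. So, at any posterior, the regret of $\mathtt{Alg}^*$ is at most $1+\Lambda^2$ times that of sampling. Without censoring the two rules have the same posteriors, which proves the second claim. $\square$

### A.5 Proofs of Lemmas

**Proof of Lemma A.1.** The indicator $Y_t=\mathbf 1\{O_t<a_t\}$ has mean $q+g_t$ given $(H_t,a_t,\gamma)$. Let $M_t=\mathbb E[\theta\mid H_t,a_t,Y_t]-\mathbb E_t\theta$. Then
$$\chi_t=-\mathbb E_t\big[(Y_t-\mathbb E_tY_t)\,\phi_t^\top M_t\big],$$
so $\chi_t^2\le\mathbb E_t\|M_t\|^2/4$. The $M_t$ are disjoint increments of the posterior mean martingale. Hence $\sum_t\mathbb E\|M_t\|^2\le\mathbb E\|\theta\|^2\le4$. Cauchy–Schwarz completes the proof. $\square$

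**Proof of Lemma A.2.** Let $Z=\theta+\tau\xi$, where $\xi$ is an independent standard Gaussian vector. The standard Gaussian channel bounds give
$$I(Z;\theta)\le\min\Big\{\frac2{\tau^2},\ \frac{d+1}2\log\Big(1+\frac4{\tau^2}\Big)\Big\}. \tag{10}$$
Take $\tau^2=y^2/(8L)$. Put $\zeta_t=\mathbb E[g_t\mid H_t,a_t,Z]-\mathbb E_tg_t$. Pinsker's inequality, the chain rule and data processing give
$$2\sum_t\mathbb E\zeta_t^2\le\sum_tI(Z;Y_t\mid H_t,a_t)\le I(Z;\theta).$$

Define the events
$$A_t=\Big\{\sigma_t(a_t-Z^\top\phi_t)+\frac{G_t}{2B}\ge\frac y2\Big\},\qquad N_t=\Big\{\tau|\xi^\top\phi_t|\ge\frac y2\Big\}.$$
Then $\mathbb P(N_t)\le2/T$. Outside $N_t$, we have $\{W_t\ge y\}\subseteq A_t\subseteq\{W_t>0\}$. The event $A_t$ is determined by $(H_t,a_t,Z)$. Using (3), $G_t\le1$ and $|g_t-\mathbb E_tg_t|\le1$, we get
$$\mathbb E[G_t\sigma_t\zeta_t\mathbf 1_{A_t}]=\mathbb E[G_t\sigma_t(g_t-\mathbb E_tg_t)\mathbf 1_{A_t}]\ge\tfrac12\mathbb E[G_t^2\mathbf 1_{A_t}]-\tfrac32\mathbb P(N_t).$$
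The left side is at most $\frac14\mathbb E[G_t^2\mathbf 1_{A_t}]+\mathbb E\zeta_t^2$. Therefore
$$\mathbb E[G_t^2\mathbf 1\{W_t\ge y\}]\le4\mathbb E\zeta_t^2+7\mathbb P(N_t).$$
Summing over $t$ proves the first assertion.

If orders lie in $[-1,2]$, then $W_t\le3$. Integrate the first assertion against $2y\,dy$, using the trivial bound $T$ for $y\le T^{-1/2}$:
$$\sum_t\mathbb EQ_t\le1+\int_{T^{-1/2}}^32y\Big(14+\frac{32L}{y^2}\Big)dy\le CL^2.\qquad\square$$

**Proof of Lemma A.3.** Run the capped rule $\min\{f,b\}$ with the same contexts, demands and random seed as $f$. Call its history $\tilde H_t$. Adjoin the independent seed to $\mathcal G$, which changes no posterior. Then $\tilde H_t$ is $\mathcal G$-measurable.

The posterior at a history does not depend on the rule that generated it. Thus $\mathtt{Alg}^*(\tilde H_t)$ minimizes $\mathbb E[\ell(a-a_t^*)\mid\tilde H_t]$. By the tower property, the left derivative of this convex function at $b'$ is at least
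$$\mu-2\Lambda\,\mathbb P(\mathcal E^c\mid\tilde H_t).$$
By Doob's maximal inequality, this is positive for all $t\le T$, except with probability at most $2\Lambda\,\mathbb P(\mathcal E^c)/\mu$. When it is positive, every minimizer is at most $b'$, so $f(\tilde H_t)\le b$. The cap then never binds, and the two trajectories coincide. $\square$

**Proof of Lemma A.4.** Let $N_i$ count the periods with context $e_i$, and let $S_i$ count those among them with $D_t<b$. Given $D_t<b$, the law of demand does not depend on $\gamma$. So we may take
$$\Phi_i(v)=(1-sv)^{S_i}\Big(1+\frac{q_0sv}{1-q_0}\Big)^{N_i-S_i}.$$

Put $n=2T/d+CL$, so that $ns^2=O(L^{-2})$. Given the contexts and $\gamma$, the count $S_i$ is binomial with parameters $N_i$ and $q_0(1-sv_i)$. Apply the Chernoff and Hoeffding inequalities with a union bound over $i$. For a large enough constant $C$, with probability at least $1-T^{-10}$, all $i$ satisfy
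$$N_i\le n,\qquad|S_i-q_0N_i|\le sn+C\sqrt{nL}.$$
On this event, uniformly over complex $|v|\le2$,
$$\log\Phi_i(v)=-\frac{sv(S_i-q_0N_i)}{1-q_0}+O(N_is^2)=O(L^{-1/2}).\qquad\square$$

**Proof of Lemma A.5.** Let $x_n=(1-\cos(n\pi/k))/2$ for $0\le n\le k$. Lagrange interpolation gives weights $\eta_n$, of sign $(-1)^n$, such that $P(-\lambda)=\sum_n\eta_nP(x_n)$ for all polynomials $P$ of degree at most $k$.

Taking $P=1$ gives $\sum_n\eta_n=1$. Taking $P(x)=\mathsf T_k(1-2x)$, with $\mathsf T_k$ the Chebyshev polynomial, gives
$$\sum_n|\eta_n|=\mathsf T_k(1+2\lambda)\le\cosh(2k\sqrt\lambda)\le1+4k^2\lambda .$$
Hence $M=\sum_n\eta_n^-\le2k^2\lambda$. Let $\nu_0$ put mass $1/(1+M)$ at $-\lambda$ and mass $\eta_n^-/(1+M)$ at $x_n$. Let $\nu_1$ put mass $\eta_n^+/(1+M)$ at $x_n$. The interpolation identity says that their first $k$ moments agree. $\square$

**Proof of Lemma A.6.** This is the standard two-point argument. Take $w=0$ and $s=\pm c/\sqrt T$ with equal probability. Let demand be uniform on $[-3/4,1/4]$ with probability $q+s$, and uniform on $[3/4,7/4]$ otherwise.

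For small $c$, both optimal orders lie in $[0,1]$. The laws of $T$ uncensored demands have KL divergence $O(c^2)$, so their total variation distance is at most $1/2$. An order of at least $1/2$ has regret at least $|s|/4$ when $s>0$, and an order below $1/2$ has regret at least $|s|/4$ when $s<0$. Every period therefore has expected regret at least $|s|/16$. $\square$
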